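\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gt}{\widetilde g}
\newcommand{\Pt}{\widetilde P}
\newcommand{\Lt}{\mathcal{L}_t}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Strip}{\mathbb{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mand}{\textsc{Mandoline}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\jnc}{nc}
\DeclareMathOperator{\jsc}{sc}
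\DeclareMathOperator{\jdc}{dc}

\title{The Exact Sample-Size Threshold for Model Evaluation\\ with Independent Noisy Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model's performance on a shifted population can be estimated by reweighting validation data along ``slices,'' which are noisy indicators of the properties that shifted. With perfect slices, importance weighting needs about $e^{\KL}$ samples. We find what replaces this threshold when the slices are noisy. We assume $k$ independent blocks of slices with known, well-conditioned correction matrices, probabilities bounded below, and a bounded loss that is independent of the slices given the true properties. Each block then has a \emph{noisy log-likelihood ratio}, defined by complex interpolation, with target mean $D_i$. Over all estimators that see slices and losses, the minimax error falls from $1/2$ to $0$ at $\log n=\sum_iD_i+O(\sqrt k)$. For a balanced binary slice with symmetric noise, correlation $\rho$ and mean shift $\mu$, the exponent is an elliptic integral,
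\[
D(\mu,\rho)=\int_0^{\pi/2}\frac{1-\sqrt{1-\mu^2\sin^2\phi}}{\sin\phi\,\sqrt{1-(1-\rho^4)\sin^2\phi}}\,d\phi .
\]
For such slices, the $M^2$ samples suggested by the \mand{} bound, with $M$ the largest density ratio, suffice for all shifts exactly when the slices are at least $(1+1/\sqrt3)/2\approx78.9\%$ accurate. The threshold is attained by signed weights. Nonnegative normalized weights need exponentially more data, or fail at every sample size.
\end{abstract}

\section{Introduction}

Validation data often comes from a different population than the one a model will meet in deployment. Importance weighting (IW) corrects for the difference, and its cost is well understood. Chatterjee and Diaconis~\citep{cd} showed that it starts to work when the logarithm of the sample size passes the Kullback--Leibler divergence between target and source.

That result supposes that the shifting variables are observed. The \mand{} framework of Chen et al.~\citep{mandoline} addresses the common case in which they are not. A user writes heuristic \emph{slicing functions} for the properties believed to shift and supplies a \emph{correction matrix} describing the errors of each. When the slices cover the shift and the matrices are exact, the error bound stated in \citep{mandoline} is of order $M/\sqrt n$, where $M$ is the largest density ratio. The quality of the slices does not appear in this rate. We ask how many samples the best slice-based estimator really needs.

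There are two natural guesses. One is the noiseless exponent $\KL$. The other comes from inverting the correction matrices to obtain unbiased weights. For small shifts and slices with correlation $\rho$, it gives $\KL/\rho^2$. Both are wrong. For small shifts the exponent is asymptotic to $\kappa(\rho)\,\KL$, where
\begin{equation}\label{eq:kappa}
\kappa(\rho)=\frac{\operatorname{arcosh}(\rho^{-2})}{\sqrt{1-\rho^4}} .
\end{equation}
This factor exceeds $1$, but it grows only like $2\log(1/\rho)$ as the slices degrade.

The main idea is to find the object that takes over the role of the log-likelihood ratio. With perfect slices, the best weights and the hardest loss both come from thresholding $\log(Q/P)$, where $P$ and $Q$ are the source and target laws. A threshold is a contour integral of the complex powers $(Q/P)^{z/2}$. We construct an analytic family that replaces these powers under noise. Its derivative at $z=0$ defines a function $\psi$ that adds over independent slices. Integrating the family gives a hard loss, and integrating its dual gives weights that match it.

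For independent blocks with exact correction matrices (Assumption~\ref{a:main}), this determines the minimax error as half a tail probability of $\sum_i\psi_i$, to a resolution of order $k^{1/3}$ in $\log n$ (Theorem~\ref{thm:main}). A convex program reaches the threshold using only the correction matrices and the data. For balanced binary slices we compute $\psi$ exactly with Jacobi elliptic functions (Theorem~\ref{thm:binary}). The formula gives the best power of $M$ that a guarantee for such slices can have, and it shows that negative weights save an exponential factor. Finally, we show that \eqref{eq:kappa} also governs small shifts of unbalanced slices and of correlated slices within a block (Theorem~\ref{thm:small}).

\section{Background}

Section~\ref{sec:iw} reviews the closest results, and Section~\ref{sec:problem} states the problem.\footnote{Appendix~\ref{app:related} discusses other related work and the sources of our techniques.}

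\noindent\textbf{Notation.} Subscripts $s$ and $t$ refer to the source and target. Logarithms are natural. For complex vectors, $\ip vf=\sum_av(a)f(a)$, without conjugation. Products and exponentials of vectors are coordinatewise.

\subsection{Importance Weighting}\label{sec:iw}

\noindent\textbf{Observed covariates.} IW from $P$ to $Q$ succeeds when $\log n$ exceeds $\KL(Q\|P)$ by more than the fluctuations of $\log(Q/P)$ under $Q$, and fails when it falls short by that much~\citep{cd}. For perfect slices, our threshold reduces to this one.

\noindent\textbf{Noisy covariates.} A known misclassification matrix can be inverted to identify the target mean~\citep{kp}. Identification does not tell us the best sample size when there are many covariates. The general theory of linear functionals reduces the minimax error, up to constants, to a modulus of continuity~\citep{dl,pw}. Here that modulus is an optimization problem in exponentially many variables, and evaluating it is the difficulty. The nearest such evaluation that we know is for noisy population recovery, where complex analysis gives the sample size up to a constant factor in the exponent~\citep{psw,dos}. For our problem we obtain the exponent itself and the shape of the transition.

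\subsection{Problem Formulation}\label{sec:problem}

Each example has unobserved properties $g=(g_1,\dots,g_k)$, observed slices $\gt=(\gt_1,\dots,\gt_k)$, and a loss $\ell\in[0,1]$. Each $g_i$ and $\gt_i$ takes finitely many values. We receive $n$ independent source draws of $(\gt,\ell)$ and $n_t$ independent target draws of $\gt$. The goal is to estimate $\Lt=\E_t[\ell]$.

The conditional law of $\ell$ given $(g,\gt)$ is unknown. We assume that it depends only on $g$ and is the same in both populations. The minimax error is
\[
R_n=\inf_{\hat{\mathcal L}}\ \sup_{\text{law of }\ell\text{ given }g}\ \E\,|\hat{\mathcal L}-\Lt| .
\]
In this definition the estimator is told the source and target laws of $(g,\gt)$, which only strengthens a lower bound. Our algorithm will not need them. Always answering $1/2$ shows that $R_n\le1/2$. Let $n^*(\epsilon)$ be the least $n$ with $R_n\le\epsilon$.

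\paragraph{Example (balanced slices).} A \emph{$(\mu,\rho)$-slice}, with $0<\mu<1$ and $0<\rho\le1$, has $g_i\in\{-1,1\}$ with $\E_s[g_i]=0$ and $\E_t[g_i]=\mu$. In both populations, $\gt_i$ is obtained by flipping $g_i$ with probability $(1-\rho)/2$.

Noise needs care even for one such slice. With exact correction matrices, the weight in Algorithm~1 of \citep{mandoline} converges to $\E_s[1+\mu g_1\mid\gt_1]=1+\mu\rho\gt_1$. For $\ell=(1+g_1)/2$, the estimate therefore tends to $(1+\rho^2\mu)/2$, while $\Lt=(1+\mu)/2$. So Theorem~1 of \citep{mandoline} does not hold as stated for noisy slices. The inverse-matrix weight $1+\mu\gt_1/\rho$ removes this bias. We will see that it is far from optimal when $k$ is large.

\section{The Noisy Log-Likelihood Ratio}

We state the model (Section~\ref{sec:model}), define the function that controls $R_n$ (Section~\ref{sec:pairs}), and give an estimator (Section~\ref{sec:alg}).

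\subsection{Modeling Noisy Slices}\label{sec:model}

Let $P_i$ and $Q_i$ be the source and target laws of $g_i$, and let $\Pt_i$ be the source law of $\gt_i$. The correction matrices are $\sigma_s^i(a,b)=p_s(g_i=a\mid\gt_i=b)$ and the analogous $\sigma_t^i$. For a function $f$ of $g_i$, define
\[
\|f\|_H^2=\E_s\big|\E_s[f(g_i)\mid\gt_i]\big|^2 .
\]
This measures how much of $f$ can be seen through the slice.

\begin{assumption}[Independent regular blocks]\label{a:main}
For some constant $B\ge2$:
\begin{enumerate}
\item Independence: the blocks $(g_i,\gt_i)$ are independent under both populations.
\item No rare values: every entry of $Q_i$ and of $\Pt_i$ is at least $1/B$.
\item Informative slices: $\|f\|_\infty\le B\|f\|_H$ for every function $f$ of $g_i$.
\end{enumerate}
\end{assumption}

The blocks need not be identical. In the graphical model of \citep{mandoline}, each slice has at most one neighbor, so the model splits into independent blocks of one or two slices. It satisfies Assumption~\ref{a:main} when its parameters are bounded and the couplings between each slice and its property are bounded away from zero. Unless we say otherwise, $C$ denotes a constant that depends only on $B$ and may change from line to line.

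\subsection{Extremal Pairs}\label{sec:pairs}

Fix one block and drop its index. Let $\|v\|_*=\sup\{|\ip vf|:\|f\|_H\le1\}$. Then
\begin{equation}\label{eq:norms}
\|f\|_H\le\|f\|_\infty\le B\|f\|_H,\qquad \|v\|_1\le\|v\|_*\le B\|v\|_1 .
\end{equation}
Let $\Strip=\{z=x+\ii y:0<x<1\}$. A \emph{path} is a vector-valued analytic function on the union of $\Strip$ and a disc around $0$ that is real at real $z$. A dot denotes its derivative. We call $f$ a \emph{loss path} and $v$ a \emph{weight path} if, for all $z\in\Strip$,
\begin{equation}\label{eq:paths}
\begin{aligned}
f_0&=\one, & \|f_z\|_\infty&\le B^x, & \|f_z\|_H&\le1,\\
v_0&=Q, & \|v_z\|_1&\le1, & \|v_z\|_*&\le B^{1-x}.
\end{aligned}
\end{equation}
For bounded analytic functions that are continuous on the closed strip, the inequalities in \eqref{eq:paths} follow from
\begin{equation}\label{eq:bdry}
\|f_{\ii y}\|_\infty\le1,\quad \|f_{1+\ii y}\|_H\le1,\qquad \|v_{\ii y}\|_1\le1,\quad\|v_{1+\ii y}\|_*\le1\qquad(y\in\mathbb R),
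\end{equation}
by \eqref{eq:norms} and the three-lines theorem. A weight path and a loss path form an \emph{extremal pair} if $\ip{v_z}{f_z}=1$ for all $z$.

\begin{proposition}\label{prop:psi}
Under Assumption~\ref{a:main}, every block has an extremal pair. The function $\psi=2\dot f_0$ is the same for all extremal pairs, and $\|\psi\|_\infty\le C$. Its target mean $D=\ip Q\psi$ satisfies
\begin{equation}\label{eq:var}
D=\max_{\text{loss paths }f}2\ip Q{\dot f_0}=\min_{\text{weight paths }v}-2\ip{\dot v_0}{\one}.
\end{equation}
Moreover $D\ge\KL(Q\|P)$, and $\psi=\log(Q/P)$ if $\gt=g$.
\end{proposition}

We call $\psi$ the \emph{noisy log-likelihood ratio} of the block. For all $k$ blocks together, write
\[
Q=\bigotimes_iQ_i,\qquad\Pt=\bigotimes_i\Pt_i,\qquad\sigma_s=\bigotimes_i\sigma_s^i,\qquad\Psi(g)=\sum_{i=1}^k\psi_i(g_i).
\]

\subsection{Estimation with Signed Weights}\label{sec:alg}

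Weighting the source by a real function $u(\gt)$ induces the signed measure $\sigma_s(u\Pt)$ on $g$. Algorithm~\ref{alg} balances the distance of this measure from $Q$ against the size of $u$. This is the usual bias--variance program for a linear functional~\citep{psw,pw}, with a penalty enlarged to cover the estimation of $\Pt$. It is convex and has one variable for each possible slice vector.

\begin{algorithm}[t]
\caption{Signed slice weighting}\label{alg}
\textbf{Input}: source data of even size $n$, target data, correction matrices $\sigma_s^i,\sigma_t^i$\\
\nl Split the source data into halves of size $n_1=n/2$, and set $\alpha=k^2/\sqrt{n_1}$\\
\nl Let $\hat P$ be the product of the empirical laws of the $\gt_i$ on the first half\\
\nl Let $\hat Q_i$ be the average of $\sigma_t^i(\cdot,\gt_i)$ over the target data, and $\hat Q=\bigotimes_i\hat Q_i$\\
\nl Choose a real $\hat u$ minimizing $\|\hat Q-\sigma_s(u\hat P)\|_1+3\alpha\|u\|_{L^2(\hat P)}$\\
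\nl \Return{$\frac12$ plus the second-half average of $\hat u(\gt)(\ell-\frac12)$, clipped to $[0,1]$}
\end{algorithm}

\section{Theoretical Analysis}

We first express the minimax error through $\Psi$, and then compute $\psi$ for balanced slices. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{a:main}, for all $n\ge1$ and $\tau\ge1$,
\[
\tfrac12\,Q\big(\Psi>\log n+\tau k^{1/3}\big)-\frac C{\tau^2}\ \le\ R_n\ \le\ \tfrac12\,Q\big(\Psi>\log n-\tau k^{1/3}\big)+\frac C{\tau^2}.
\]
If $n\ge8k^4$ is even, then Algorithm~\ref{alg} with exact correction matrices has expected absolute error at most
\[
\tfrac12\,Q\big(\Psi>\log(n/k^4)-\tau k^{1/3}\big)+C\big(\tau^{-2}+k^{-1}+\sqrt{k/n_t}\big).
\]
\end{theorem}

\begin{corollary}\label{cor:cutoff}
Under Assumption~\ref{a:main}, for each $\epsilon\in(0,1/2)$,
\[
\log n^*(\epsilon)=\sum_{i=1}^kD_i+O_{B,\epsilon}(\sqrt k).
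\]
If also $\omega^2=\operatorname{Var}_Q(\Psi)\ge ck$ for some $c>0$, then uniformly in $n$,
\[
R_n=\tfrac12\,\Phi\Big(\frac{\sum_iD_i-\log n}{\omega}\Big)+O_{B,c}(k^{-1/9}),
\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}

Two features of these results are worth noting.
\begin{itemize}
\item The lower bound covers all estimators, linear or not, and uses only $0$--$1$ losses. Below the threshold, no estimator does appreciably better in the worst case than ignoring the data.
\item Only labeled data is expensive. Algorithm~\ref{alg} reaches the threshold once $n_t/k$ is large, and more unlabeled data cannot lower it.
\end{itemize}

\subsection{Balanced Binary Slices}

\begin{theorem}\label{thm:binary}
For a $(\mu,\rho)$-slice,
\begin{equation}\label{eq:D}
D=D(\mu,\rho)=\int_0^{\pi/2}\frac{1-\sqrt{1-\mu^2\sin^2\phi}}{\sin\phi\,\sqrt{1-(1-\rho^4)\sin^2\phi}}\,d\phi,
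\qquad \psi(a)=D+(a-\mu)\,\partial_\mu D .
\end{equation}
\end{theorem}

For $k$ independent such slices, Corollary~\ref{cor:cutoff} applies with $\sum_iD_i=kD(\mu,\rho)$ and $\omega^2=k(1-\mu^2)(\partial_\mu D)^2$. At $\rho=1$, the integral is the binary divergence $\frac{1+\mu}2\log(1+\mu)+\frac{1-\mu}2\log(1-\mu)$.

\medskip
\noindent\textbf{Comparison to the \mand{} bound.} The largest density ratio of $g$ is now $M=(1+\mu)^k$. An error bound of order $M/\sqrt n$ would mean that about $M^2$ samples suffice. The next result says how much of this any estimator can deliver.

\begin{corollary}\label{cor:M}
Fix $\mu$, $\rho$ and $\epsilon\in(0,1/2)$. For $k\to\infty$ independent $(\mu,\rho)$-slices, $n^*(\epsilon)=M^{p(\mu,\rho)+o(1)}$, where $p(\mu,\rho)=D(\mu,\rho)/\log(1+\mu)$. This power is strictly increasing in $\mu$, and
\[
\lim_{\mu\uparrow1}p(\mu,\rho)=\log_2(1+\rho^{-2}).
\]
Hence $M^2$ samples suffice for every $\mu$ and all large $k$ if and only if $\rho^2\ge1/3$. No fixed power of $M$ suffices for all $\rho$.
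\end{corollary}

The constant in \citep{mandoline} may depend on the loss and the source law. When $\rho^2<1/3$ and $\mu$ is near $1$, the corollary forces that constant to be exponential in $k$ for some loss, whatever estimator is used.

\medskip
\noindent\textbf{Comparison to standard IW.} If $\mu<\rho$, the unbiased weight $\prod_i(1+\mu\gt_i/\rho)$ is a likelihood ratio for $\gt$. Its Chatterjee--Diaconis exponent is $kD(\mu/\rho,1)$. No self-normalized density ratio method on the slices does better, while Algorithm~\ref{alg} does exponentially better.

\begin{proposition}\label{prop:positive}
Take $k\to\infty$ independent $(\mu,\rho)$-slices with $\rho<1$. Consider any estimator $\sum_jw_j\ell_j$ whose weights are nonnegative, sum to one, and are functions of the observed source and target slices. Its worst-case expected error tends to $1$ in each of the following cases:
\begin{enumerate}
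\item $\mu<\rho$ and $n\le e^{kR}$ for a fixed $R<D(\mu/\rho,1)$;
\item $\mu>\rho$, for any $n$.
\end{enumerate}
Moreover, $D(\mu,\rho)<D(\mu/\rho,1)$ whenever $\mu<\rho<1$.
\end{proposition}

\section{Slice Design}

How much does a better slice help? For small shifts, one function answers this for general blocks. Fix the source law of a block satisfying Assumption~\ref{a:main}. By the spectral theorem, $L^2(P)$ has a real orthonormal basis $e_0=\one,e_1,\dots,e_d$ in which
\[
\Big\|\sum_j\alpha_je_j\Big\|_H^2=\sum_j\rho_j^2|\alpha_j|^2,\qquad\rho_0=1,\quad0<\rho_j\le1 .
\]
The numbers $\rho_1,\dots,\rho_d$ are the canonical correlations between the properties and the slices. They are below $1$ if every pair of values of $(g,\gt)$ has positive probability.

\begin{theorem}\label{thm:small}
Suppose $\rho_1,\dots,\rho_d<1$, and let $Q=P\cdot(1+\sum_{j\ge1}\mu_je_j)$. As $\boldsymbol\mu=(\mu_1,\dots,\mu_d)\to0$,
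\[
D=\frac12\sum_{j=1}^d\kappa(\rho_j)\,\mu_j^2+O(|\boldsymbol\mu|^3),
\]
with $\kappa$ as in \eqref{eq:kappa}. The implied constant depends on the source law of the block.
\end{theorem}

Since $\KL(Q\|P)=\frac12\sum_j\mu_j^2+O(|\boldsymbol\mu|^3)$, noise multiplies the cost of each canonical direction by $\kappa(\rho_j)$. Table~\ref{tab} lists some values. Weak slices are much more useful than the analysis of unbiased weights suggests. At $60\%$ accuracy they multiply the exponent by about $4$ rather than $25$.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
Slice accuracy $(1+\rho)/2$ & $95\%$ & $90\%$ & $75\%$ & $60\%$\\
\midrule
Small shifts, optimal multiple of $\KL$: $\kappa(\rho)$ & 1.15 & 1.32 & 2.13 & 3.91\\
Small shifts, multiple for unbiased weights: $\rho^{-2}$ & 1.23 & 1.56 & 4.00 & 25.00\\
Worst shift, optimal power of $M$: $\log_2(1+\rho^{-2})$ & 1.16 & 1.36 & 2.32 & 4.70\\
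\bottomrule
\end{tabular}
\caption{The cost of noise for balanced slices, evaluated from the formulas.}\label{tab}
\end{table}

\section{Conclusion}

For independent noisy slices with exact correction matrices, worst-case model evaluation has a sharp sample-size threshold. It is set by a noisy log-likelihood ratio, which we computed exactly for balanced slices and whose mean we computed to second order for general blocks. Our results concern fixed accuracy and many slices. They do not give the rate at which the error vanishes far above the threshold, and they do not cover dependent blocks, misspecified correction matrices, or estimators that use raw features.

\clearpage
\appendix

\section{Notation Glossary}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$g,\ \gt,\ \ell$ & True properties, observed slices, loss.\\
$P,\ Q,\ \Pt$ & Source law of $g$, target law of $g$, source law of $\gt$.\\
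$\sigma_s,\ \sigma_t$ & Correction matrices.\\
$R_n,\ n^*(\epsilon)$ & Minimax absolute error and sample size.\\
$B,\ C$ & Constant of Assumption~\ref{a:main}; constants depending on it.\\
$\|\cdot\|_H,\ \|\cdot\|_*$ & $L^2$ norm of the conditional mean given $\gt$; its dual norm.\\
$f_z,\ v_z$ & Loss path and weight path, with $z=x+\ii y$.\\
$\psi,\ D,\ \Psi$ & Noisy log-likelihood ratio, its target mean, its sum over blocks.\\
$\mu,\ \rho$ & Mean shift and correlation of a balanced slice.\\
\bottomrule
\end{tabular}
\end{center}

\section{Theoretical Results}\label{app:proofs}

We construct extremal pairs, use them to prove the general threshold, and then compute them in the two special cases.

\subsection{Proof of Proposition~\ref{prop:psi}}

We use Calder\'on's duality theorem in finite dimensions~\citep{calderon}, \citep[Section 4.5]{bl}. Given two norms $N_0,N_1$ on $\mathbb C^d$ and $0<\theta<1$, define
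\[
N_\theta(w)=\inf\Big\{\sup_y\max\big(N_0(v_{\ii y}),N_1(v_{1+\ii y})\big):v_\theta=w\Big\},
\]
where $v$ ranges over bounded continuous functions on the closed strip that are analytic in $\Strip$. The theorem states that the dual norm of $N_\theta$ is obtained by the same construction from the duals of $N_0$ and $N_1$.

We need extremal functions at the endpoint $\theta=0$, and we need them to continue analytically across it.

\begin{lemma}\label{lem:exist}
Every block has an extremal pair such that, on $|z|<\delta:=1/(16B^2)$,
\[
f_z=e^{\lambda_z},\qquad v_z=m_ze^{-\lambda_z},
\]
where $\lambda$ is odd, $m$ is even, and both are analytic, real at real $z$, and bounded by $C$.
\end{lemma}

\begin{proof}
\emph{Step 1: an interior point.} Fix $\theta\in(0,1)$. Take $N_0=\|\cdot\|_1$, $N_1=\|\cdot\|_*$ and $N=N_\theta(Q)$. By duality there are sequences of bounded analytic functions $v,f$ satisfying \eqref{eq:bdry} along which $v_\theta\to Q/N$ and $\ip Q{f_\theta}\to N$. All four norms are invariant under conjugation. So we may replace $v_z$ by $\frac12(v_z+\overline{v_{\bar z}})$, and likewise $f$, to make them real at real $z$. These functions obey the inequalities in \eqref{eq:paths}, and $|\ip{v_z}{f_z}|\le1$ by the three-lines theorem.

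Montel's theorem gives limits $v,f$ on $\Strip$ with the same bounds, with $v_\theta=Q/N$ and $\ip{v_\theta}{f_\theta}=1$. By the maximum principle, $\ip{v_z}{f_z}=1$ throughout $\Strip$. From $\|v_\theta\|_1\le1$ we get $1\le N=\ip Q{f_\theta}\le B^\theta$. Hence
\[
\sum_aQ(a)\big(B^\theta-f_\theta(a)\big)\le B^\theta-1,
\]
and each term is nonnegative. It follows that $f_\theta\to\one$ and $v_\theta\to Q$ as $\theta\to0$. (The functions $v,f$ themselves depend on $\theta$.)

\emph{Step 2: continuing the product.} Let $m_z=v_zf_z$. Then $\sum_am_z(a)=1$ and $\sum_a|m_z(a)|\le B^x$. Thus $|m_z(a)|-\Re m_z(a)\le B^x-1$, which gives $(\Im m_z(a))^2\le2B(B^x-1)$. So $\Im m_z\to0$ uniformly as $x\downarrow0$. By Schwarz reflection, $m$ extends to $|x|<1$ with $m_{-\bar z}=\overline{m_z}$, and its entries are bounded by $B$. Since also $m_{\bar z}=\overline{m_z}$, it is even.

Cauchy's estimate gives $|\dot m_z(a)|\le2B$ for $|z|\le1/2$. Also $m_\theta\to Q$ as $\theta\to0$. So for all small $\theta$ and all $|z|<2\delta$, we have $|m_z(a)-Q(a)|\le1/(2B)$, and therefore $|m_z(a)|\ge1/(2B)$.

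\emph{Step 3: continuing the factors.} On the half-disc $\Strip\cap\{|z|<2\delta\}$, Step~2 and \eqref{eq:paths} give $|f_z(a)|\ge1/(2B)$ and $|v_z(a)|\ge1/(2B^2)$. Furthermore
\[
\sum_a|v_z(a)|\big(B^x-|f_z(a)|\big)\le B^x-1,
\]
again with nonnegative terms. So $|f_z(a)|\to1$ uniformly as $x\downarrow0$ in the half-disc.

For small $\theta$, the vector $f_\theta$ is positive. Let $\lambda=\log f$ on the half-disc, with the branch that is real on the real axis. Its real part tends to $0$ on the diameter. By reflection, $\lambda$ extends to an odd analytic function on $|z|<2\delta$ with $|\Re\lambda|\le\log(2B)$. Since $\lambda_0=0$, the Borel--Carath\'eodory inequality gives $|\lambda|\le2\log(2B)$ on $|z|\le\delta$. The formulas $f=e^\lambda$ and $v=me^{-\lambda}$ extend $f$ and $v$ to this disc.

\emph{Step 4: the endpoint.} None of these bounds depends on $\theta$. Let $\theta\to0$ and apply Montel's theorem on $\Strip\cup\{|z|<\delta\}$. The limit has $f_0=\one$ and $v_0=Q$, and it keeps all the other properties.
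\end{proof}

\begin{lemma}\label{lem:compare}
For any weight path $v$ and loss path $f$, we have $\ip Q{\dot f_0}\le-\ip{\dot v_0}\one$. Equality holds if and only if they form an extremal pair.
\end{lemma}

\begin{proof}
Let $h(z)=\ip{v_z}{f_z}$. By \eqref{eq:paths}, $|h(z)|\le\min(B^x,B^{1-x})$. The three-lines theorem on strips exhausting $\Strip$ gives $|h|\le1$. Since $h(0)=1$, we get $h'(0)\le0$, which is the stated inequality. For an extremal pair $h$ is constant, so equality holds.

Conversely, suppose $h'(0)=0$ and $h$ is not constant. Then $h(z)=1+cz^j+O(z^{j+1})$ with $c\ne0$ and $j\ge2$. Some ray from $0$ into $\Strip$ has $\Re(cz^j)>0$, which contradicts $|h|\le1$.
\end{proof}

We now finish the proof of the proposition. Take $(v,f)$ from Lemma~\ref{lem:exist}. Cauchy's estimate gives $\|\psi\|_\infty\le C$. Applying Lemma~\ref{lem:compare} with one of $v,f$ held fixed gives \eqref{eq:var}.

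Let $(v',f')$ be another extremal pair. It attains \eqref{eq:var} for the same reason, so $(v,f')$ is extremal by Lemma~\ref{lem:compare}. For small real $y$, we have $\|v_{\ii y}\|_1\le1$, $\|f'_{\ii y}\|_\infty\le1$, $\ip{v_{\ii y}}{f'_{\ii y}}=1$, and no entry of $v_{\ii y}$ vanishes. This forces $f'_{\ii y}=|v_{\ii y}|/v_{\ii y}$, and the same holds for $f$. So $\psi$ is unique. It also does not depend on the choice of $B$, because increasing $B$ only weakens \eqref{eq:paths}.

Finally, $P$ has full support by part~3 of Assumption~\ref{a:main}. The function $(Q/P)^{z/2}$ satisfies \eqref{eq:bdry} by Jensen's inequality, so $D\ge\KL(Q\|P)$. If $\gt=g$, then $\|v\|_*^2=\sum_a|v(a)|^2/P(a)$, and this function forms an extremal pair with $Q\cdot(Q/P)^{-z/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Define $\|\cdot\|_H$ and $\|\cdot\|_*$ for functions of the whole vector $g$ as for one block. Then $\|F\|_H^2=\bar F^\top AF$ and $\|V\|_*^2=\bar V^\top A^{-1}V$, where
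\[
A=\sigma_s\operatorname{diag}(\Pt)\,\sigma_s^\top
\]
is the tensor product of the positive definite matrices of the blocks. So these norms, like $\|\cdot\|_1$ and $\|\cdot\|_\infty$, are multiplicative on tensor products. For real $V$, the weight function $u_V=\sigma_s^\top A^{-1}V$ satisfies
\begin{equation}\label{eq:uV}
\sigma_s(u_V\Pt)=V,\qquad\|u_V\|_{L^2(\Pt)}=\|V\|_* .
\end{equation}
Let $F_z$ and $V_z$ be the tensor products over the blocks of the paths from Lemma~\ref{lem:exist}. On $\Strip$,
\begin{equation}\label{eq:tensor}
\|F_z\|_\infty\le B^{kx},\quad\|F_z\|_H\le1,\qquad\|V_z\|_1\le1,\quad\|V_z\|_*\le B^{k(1-x)} .
\end{equation}

\begin{lemma}\label{lem:local}
For every real $y$,
\begin{align*}
\limsup_{x\downarrow0}\big\|F_{x+\ii y}-e^{\ii y\Psi/2}\big\|_\infty&\le Ck|y|^3,\\
\limsup_{x\downarrow0}\big\|V_{x+\ii y}-Qe^{-\ii y\Psi/2}\big\|_1&\le C\big(k|y|^3+\sqrt k\,y^2\big).
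\end{align*}
\end{lemma}

\begin{proof}
Both left sides are at most $2$ by \eqref{eq:tensor}, which settles the case $|y|\ge\delta/2$. Let $|y|<\delta/2$, so that we can evaluate at $x=0$.

In each block, $\lambda$ is odd with real Taylor coefficients. Hence $\lambda_{\ii y}$ is purely imaginary and equals $\ii y\psi/2+O(|y|^3)$. Adding these phases over the blocks gives the first bound.

In each block, $m_{\ii y}$ has sum $1$ and $\ell^1$ norm at most $1$, so it is a probability vector. Since $m$ is even, $m_{\ii y}$ is within $O(y^2)$ of the block's target law. Its $\chi^2$ divergence from that law, and hence its KL divergence, is at most $Cy^4$. By additivity of KL and Pinsker's inequality, $\|\bigotimes m_{\ii y}-Q\|_1\le C\sqrt k\,y^2$. Now $V_{\ii y}=(\bigotimes m_{\ii y})\overline{F_{\ii y}}$ and $|F_{\ii y}|=1$, so the second bound follows from the first.
\end{proof}

The next lemma produces the hard loss and the optimal weights together.

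\begin{lemma}\label{lem:contour}
For every real $L$ and $\tau\ge1$, there are real vectors $F$ and $V$ such that, with $\varepsilon=C/\tau^2$,
\begin{gather}
\|F\|_\infty\le1,\qquad\|F\|_H\le\varepsilon e^{-L/2},\qquad\ip QF\ge Q(\Psi>L+\tau k^{1/3})-\varepsilon,\label{eq:F}\\
\|V\|_*\le\varepsilon e^{L/2},\qquad\|Q-V\|_1\le Q(\Psi>L-\tau k^{1/3})+\varepsilon .\label{eq:V}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Delta=\tau k^{1/3}/2$, and let $W$ be a sum of four independent uniform variables on $[-\Delta/4,\Delta/4]$. The smoothed step $\Gamma(w)=\Pr(w+W>0)$ lies in $[0,1]$ and equals $1$ for $w\ge\Delta$. Put
\[
J(z)=\E e^{zW/2}=\Big(\frac{\sinh(\Delta z/8)}{\Delta z/8}\Big)^4,\qquad\text{so that}\qquad|J(z)|\le e^{\Delta x/2}\min\Big\{1,\Big(\frac8{\Delta|z|}\Big)^4\Big\}\quad(x\ge0).
\]
For $x>0$ we have $\frac12\int\Gamma(w)e^{-zw/2}\,dw=J(z)/z$. Laplace inversion gives
\begin{equation}\label{eq:perron}
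\Gamma(w)=\frac1{2\pi\ii}\int_{\Re z=x}e^{zw/2}J(z)\,\frac{dz}z .
\end{equation}
For $0<x<1$, define
\[
F^\circ=\frac1{2\pi\ii}\int_{\Re z=x}F_z\,e^{-z(L+\Delta)/2}J(z)\,\frac{dz}z,\qquad
V=\frac1{2\pi\ii}\int_{\Re z=x}V_z\,e^{z(L-\Delta)/2}J(z)\,\frac{dz}z .
\]
These vectors are real by conjugation symmetry. They do not depend on $x$, by Cauchy's theorem and the decay of $J$.

First let $x\uparrow1$. Since $\int|J(1+\ii y)|\,dy\le Ce^{\Delta/2}\Delta^{-4}$, the bounds \eqref{eq:tensor} give
\[
\|F^\circ\|_H\le C\Delta^{-4}e^{-L/2},\qquad\|V\|_*\le C\Delta^{-4}e^{L/2}.
\]

Next, by \eqref{eq:perron}, the difference $F^\circ-\Gamma(\Psi-L-\Delta)$ is the first integral with $F_z$ replaced by $F_z-e^{z\Psi/2}$. Likewise $V-Q\,\Gamma(L-\Delta-\Psi)$ is the second with $V_z$ replaced by $V_z-Qe^{-z\Psi/2}$. Both replacements are bounded on $\Strip$, analytic at $0$, and zero there. After division by $z$ they remain bounded on $\Strip$, so the integrands have an integrable majorant independent of $x$. Let $x\downarrow0$ and use the reverse Fatou lemma, Lemma~\ref{lem:local}, and the bound $\int|y|^{j-1}|J(\ii y)|\,dy\le C\Delta^{-j}$ for $j=2,3$. This gives
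\[
\|F^\circ-\Gamma(\Psi-L-\Delta)\|_\infty\le\frac{Ck}{\Delta^3},\qquad
\|V-Q\,\Gamma(L-\Delta-\Psi)\|_1\le C\Big(\frac k{\Delta^3}+\frac{\sqrt k}{\Delta^2}\Big).
\]

Each of $\Delta^{-4}$, $k\Delta^{-3}$ and $\sqrt k\Delta^{-2}$ is at most $16/\tau^2$. Also $\Gamma(\Psi-L-\Delta)=1$ when $\Psi\ge L+2\Delta$, and $\Gamma(L-\Delta-\Psi)=1$ when $\Psi\le L-2\Delta$. This proves \eqref{eq:V}, and it proves \eqref{eq:F} for $F=F^\circ/\max(1,\|F^\circ\|_\infty)$.
\end{proof}

\noindent\textbf{Lower bound.} Take $F$ from Lemma~\ref{lem:contour} with $L=\log n$. Under hypothesis $\pm$, let $\ell$ be Bernoulli with mean $(1\pm F(g))/2$ given $g$. The two values of $\Lt$ differ by $|\ip QF|\le1$, and the target sample has the same law under both hypotheses.

Compare one source observation $(\gt,\ell)$ with the reference law under which $\ell$ is an independent fair coin. Under either hypothesis, the $\chi^2$ divergence from the reference is $\|F\|_H^2\le\varepsilon^2/n$. So the whole sample has KL divergence at most $\varepsilon^2$ from the reference. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between the hypotheses is at most $2\varepsilon$. By the triangle inequality, the two expected errors of any estimator add up to at least $|\ip QF|(1-\mathrm{TV})$. Hence $R_n\ge\frac12\ip QF-\varepsilon$, and \eqref{eq:F} gives the claim.

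\medskip
\noindent\textbf{Upper bound.} For a real weight function $u$, write $\|u\|=\|u\|_{L^2(\Pt)}$ and $b(u)=\|Q-\sigma_s(u\Pt)\|_1$. Let $F(g)=\E[\ell\mid g]-\frac12$, so that $|F|\le\frac12$. Then $\E_s[u(\gt)(\ell-\frac12)]=\ip{\sigma_s(u\Pt)}F$ and $\Lt=\frac12+\ip QF$. Bounding the bias and the standard deviation gives
\begin{equation}\label{eq:linear}
\E\Big|\frac12+\frac1n\sum_{j=1}^nu(\gt^{\,(j)})\big(\ell_j-\tfrac12\big)-\Lt\Big|\le\frac12\Big(b(u)+\frac{\|u\|}{\sqrt n}\Big).
\end{equation}
Take $u=u_V$ with $L=\log n$, and apply \eqref{eq:uV} and \eqref{eq:V}.

\medskip
\noindent\textbf{Algorithm~\ref{alg}.} Since $n\ge8k^4$, we have $n_1^{-1/2}\le\alpha\le1/2$. Let $\xi_i=\|\hat P_i/\Pt_i-1\|_\infty$, where $\hat P_i$ is the empirical law of $\gt_i$. Summing variances over the at most $B$ values of $\gt_i$ gives $\E\xi_i^2\le B^2/n_1$. By Markov's inequality, $\sum_i\xi_i\le\alpha/2$ except with probability $2B/k$. On this event, $|\hat P/\Pt-1|\le e^{\alpha/2}-1\le\alpha$ everywhere.

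The variable $\sigma_t^i(a,\gt_i)$ lies in $[0,1]$ and has target mean $Q_i(a)$. So $\E\,\chi^2(\hat Q_i\|Q_i)\le B/n_t$. By Pinsker's inequality, $e_t=\|\hat Q-Q\|_1$ satisfies $\E e_t\le\sqrt{2Bk/n_t}$.

Let $\hat b(u)=\|\hat Q-\sigma_s(u\hat P)\|_1$. The matrix $\sigma_s$ is a contraction in $\ell^1$. So on the event above, for all $u$,
\[
|\hat b(u)-b(u)|\le e_t+\alpha\|u\|,\qquad\sqrt{1/2}\,\|u\|\le\|u\|_{L^2(\hat P)}\le\sqrt{3/2}\,\|u\| .
\]
By the minimality of $\hat u$, for any $u$,
\[
b(\hat u)+\alpha\|\hat u\|\le e_t+\hat b(\hat u)+3\alpha\|\hat u\|_{L^2(\hat P)}\le e_t+\hat b(u)+3\alpha\|u\|_{L^2(\hat P)}\le2e_t+b(u)+5\alpha\|u\| .
\]
Take $u=u_V$ with $L=\log(n/k^4)$, so that $\alpha\|u\|\le\sqrt2\,\varepsilon$. Apply \eqref{eq:linear} to the second half of the source data, conditionally on the remaining data. Clipping cannot increase the error, and it bounds the error by $1$ off the event. This gives the stated bound. \qed

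\paragraph{Proof of Corollary~\ref{cor:cutoff}.} Under $Q$, the variable $\Psi$ is a sum of $k$ independent terms bounded by $C$, with mean $\sum_iD_i\ge0$. For the first claim, fix $\tau$ large in terms of $B$ and $\epsilon$, and apply Chebyshev's inequality to both sides of Theorem~\ref{thm:main}. For the second, the Berry--Esseen theorem shows that both sides are within $O(\tau^{-2}+\tau k^{-1/6}+k^{-1/2})$ of the stated expression. Take $\tau=k^{1/18}$. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}

Write $r=\rho^2$. For functions of $a\in\{-1,1\}$,
\begin{equation}\label{eq:binnorm}
\|\alpha_0+\alpha_1a\|_H^2=|\alpha_0|^2+r|\alpha_1|^2,\qquad\big\|\tfrac12(\alpha_0+\alpha_1a)\big\|_*^2=|\alpha_0|^2+|\alpha_1|^2/r .
\end{equation}
We will show that the slope $\frac12(\psi(1)-\psi(-1))$ equals
\begin{equation}\label{eq:gamma}
\gamma(\mu,\rho)=\int_0^1\frac{\mu\,dw}{\sqrt{(1-\mu^2w^2)\big(r^2(1-w^2)+(1-\mu^2)w^2\big)}} .
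\end{equation}
For $\rho=1$, both equal $\operatorname{artanh}\mu$, by Proposition~\ref{prop:psi}. For $\rho<1$ we write down an extremal pair.

\begin{lemma}\label{lem:elliptic}
If $\rho<1$ and $\mu^2+r^2\ne1$, then the slope of $\psi$ is $\gamma(\mu,\rho)$.
\end{lemma}

\begin{proof}
\emph{Step 1: elliptic functions.} Let
\[
\beta=\frac{r^2+\mu^2-1}{r^2\mu^2},\qquad\text{so that}\qquad\beta\ne0,\qquad1-\beta=\frac{(1-r^2)(1-\mu^2)}{r^2\mu^2}>0 .
\]
Let $\sn,\cn,\dn$ be the Jacobi functions with parameter (squared modulus) $\beta$, and let $K$ be the real quarter-period. Put $\jnc=1/\cn$, $\jsc=\sn/\cn$ and $\jdc=\dn/\cn$.

We use the following standard facts~\citep[\S\S22.4, 22.8, 22.17]{dlmf}. The functions $\jnc,\jsc,\jdc$ are analytic on $|\Re\xi|<K$, are real at real points, and have a common purely imaginary period. The function $\jsc$ is odd, the other two are even, and $\jdc^2=1+(1-\beta)\jsc^2$. (For $\beta<0$, the three functions equal $\jdc$, $\jsc/\sqrt{1-\beta}$ and $\jnc$ with argument $\xi\sqrt{1-\beta}$ and parameter $-\beta/(1-\beta)\in(0,1)$. So these facts carry over from the usual range.) Substituting the addition formulas for $\sn,\cn,\dn$ verifies that, for $\eta=\xi+\zeta$,
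\begin{equation}\label{eq:add}
\cn\eta+\dn\eta\,\sn\xi\,\sn\zeta=\cn\xi\,\cn\zeta,\qquad
\dn\eta\,\sn\xi+\cn\eta\,\sn\zeta=\sn\eta\,\dn\xi\,\cn\zeta .
\end{equation}

Choose $\eta\in(0,K)$ with $\sn\eta=\mu$. Then $\cn\eta=c:=\sqrt{1-\mu^2}$, and the choice of $\beta$ gives $\dn\eta=c/r$. Rescaling the variable by $\mu$ shows that
\[
\eta=\int_0^\mu\frac{dw}{\sqrt{(1-w^2)(1-\beta w^2)}}=r\,\gamma(\mu,\rho).
\]

\emph{Step 2: the pair, up to a scalar factor.} Set $\xi=\eta z/2$ and $\zeta=\eta-\xi$, and define
\[
\tilde f_z(a)=c\Big(\jnc\xi+\frac ar\jsc\xi\Big),\qquad\tilde v_z(a)=\frac12\big(\jnc\zeta+a\jsc\zeta\big).
\]
On the closed strip, $\Re\xi$ and $\Re\zeta$ lie in $[0,\eta]$. So both functions are analytic near the closed strip and periodic in $y$, hence bounded on it. By \eqref{eq:add},
\begin{equation}\label{eq:product}
\tilde v_z(a)\tilde f_z(a)=\tfrac12(1+a\mu\jdc\xi),\qquad\text{and so}\qquad\ip{\tilde v_z}{\tilde f_z}=1 .
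\end{equation}

On the line $x=0$, the values $\jnc\xi$ and $\jdc\xi$ are real and $\jsc\xi$ is imaginary. Therefore $|\tilde f_z(1)|=|\tilde f_z(-1)|$ and $\jdc^2\xi\le1$. The two products in \eqref{eq:product} are then positive, and
\[
\|\tilde v_z\|_1\,\|\tilde f_z\|_\infty=\sum_a|\tilde v_z(a)\tilde f_z(a)|=1 .
\]
On the line $x=1$, we have $\zeta=\bar\xi$. So by \eqref{eq:binnorm},
\[
\|\tilde v_z\|_*\,\|\tilde f_z\|_H=c\big(|\jnc\xi|^2+|\jsc\xi|^2/r\big)=\ip{\tilde v_z}{\tilde f_z}=1 .
\]

\emph{Step 3: the scalar factor.} Let $U$ be the bounded harmonic function on $\Strip$ with boundary values $\log|\tilde f_z(1)|$ on $x=0$ and $\log\|\tilde f_z\|_H$ on $x=1$. By Step~2 these data are finite. They are real-analytic, periodic and even in $y$. So $U$ is even in $y$. It extends harmonically across both lines: near a boundary point, subtract the real part of the analytic extension of the data and reflect. Write $U=\Re G$, with $G$ analytic and real on the real axis.

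Then $f=e^{-G}\tilde f$ and $v=e^G\tilde v$ are bounded, satisfy \eqref{eq:bdry}, and have $\ip{v_z}{f_z}=1$. Since $e^{G(0)}=c$, we get $f_0=\one$ and $v_0(a)=(1+a\mu)/2=Q(a)$. So $(v,f)$ is an extremal pair, and
\[
\psi(a)=2\dot f_0(a)=-2G'(0)+a\eta/r .
\]
Its slope is $\eta/r=\gamma(\mu,\rho)$.
\end{proof}

We recover $D$ from the slope, which avoids computing $G$. Fix $\rho$. For a target mean $\mu\in(-1,1)$, let $D(\mu)$ be the exponent and $\gamma_\mu$ the slope of $\psi$, so that $\psi(a)=D(\mu)+(a-\mu)\gamma_\mu$. The definition of a loss path does not involve $Q$. So \eqref{eq:var} gives, for all $\mu,\mu'\in(-1,1)$,
\[
D(\mu')\ge D(\mu)+(\mu'-\mu)\gamma_\mu .
\]
Thus $D$ is convex with subgradient $\gamma_\mu$. On $(0,1)$, the monotone function $\gamma_\mu$ agrees with the continuous function $\gamma(\mu,\rho)$ except possibly at one point, so it agrees everywhere. Also $D(0)=0$, because the constant pair $(P,\one)$ is extremal when $Q=P$. Hence $D(\mu)=\int_0^\mu\gamma(\nu,\rho)\,d\nu$.

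In \eqref{eq:gamma}, substitute $w=\cos\phi/\sqrt\Theta$, where $\Theta=1-\mu^2\sin^2\phi$. Then
\[
1-\mu^2w^2=\frac{1-\mu^2}\Theta,\qquad1-w^2=\frac{(1-\mu^2)\sin^2\phi}\Theta,\qquad dw=-\frac{(1-\mu^2)\sin\phi}{\Theta^{3/2}}\,d\phi,
\]
and therefore
\begin{equation}\label{eq:gamma2}
\gamma(\mu,\rho)=\int_0^{\pi/2}\frac{\mu\sin\phi\;d\phi}{\sqrt{1-\mu^2\sin^2\phi}\,\sqrt{1-(1-r^2)\sin^2\phi}} .
\end{equation}
Integrating in $\mu$ gives \eqref{eq:D}. \qed

\subsection{Proofs of Corollary~\ref{cor:M} and Proposition~\ref{prop:positive}}

\paragraph{Corollary~\ref{cor:M}.} The formula for $n^*(\epsilon)$ follows from Corollary~\ref{cor:cutoff}. By convexity, the positive ratio $D(\mu,\rho)/\mu$ is nondecreasing in $\mu$. The ratio $\mu/\log(1+\mu)$ is strictly increasing, so $p$ is too. Let $\Lambda(w)=\sqrt{r^2+(1-r^2)w^2}$. Monotone convergence and the substitution $w=\cos\phi$ in \eqref{eq:D} give
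\[
\lim_{\mu\uparrow1}D(\mu,\rho)=\int_0^1\frac{dw}{(1+w)\Lambda(w)}=\Big[\log\frac{1+w}{r^2-(1-r^2)w+\Lambda(w)}\Big]_0^1=\log(1+1/r).
\]
Thus $p(\mu,\rho)<2$ for all $\mu$ if $r\ge1/3$. Otherwise $p(\mu,\rho)>2$ for $\mu$ near $1$. \qed

\paragraph{Proposition~\ref{prop:positive}.} In case 1, choose $0<\nu<\mu/\rho$ with $D(\nu,1)>R$. In case 2, let $\nu=1$. In both cases $\rho\nu<\mu$. With probability tending to $1$, every source example has $\sum_i\gt_i\le\nu k$. This is trivial in case 2, and follows from the Chernoff bound $e^{-kD(\nu,1)}$ and a union bound in case 1.

Let $\ell$ be the indicator of $\sum_ig_i>k(\mu+\rho\nu)/2$. Then $\Lt\to1$. Given $\gt$, the source variables $g_i$ are independent with means $\rho\gt_i$. On the event above, Hoeffding's inequality gives $\E_s[\ell\mid\gt]\le e^{-k(\mu-\rho\nu)^2/8}$ for every source example. The conditional mean of the estimate, given all observed slices, obeys the same bound. So the expected error tends to $1$.

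For the last claim, substitute $w=\tan^2\phi$ in \eqref{eq:gamma2} to get
\[
\gamma(\mu,\rho)=\frac\mu2\int_0^\infty\frac{dw}{\sqrt{(1+w)(1+r^2w)\big(1+(1-\mu^2)w\big)}} .
\]
For $w>0$ we have $(1+w)(1+r^2w)>(1+rw)^2$ and $(1-\mu^2)w>(1-\mu^2/r)\,rw$. Changing the variable to $rw$ gives $\gamma(\mu,\rho)<\rho^{-1}\gamma(\mu/\rho,1)$. Now integrate in $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

We build paths that are extremal up to third order. In this proof, sums run over $j\ge1$ and constants depend on the source law of the block. Let $r_j=\rho_j^2$, and define $\theta_j>0$ by $\cosh\theta_j=1/r_j$. Then $\kappa(\rho_j)=\theta_j\coth\theta_j$. Put
\begin{gather*}
b_j(z)=\mu_j\cosh(\theta_jz/2),\qquad c_j(z)=\mu_j\coth\theta_j\,\sinh(\theta_jz/2),\\
\lambda_z=\sum c_je_j-\tfrac12\sum b_jc_j,\qquad m_z=P\cdot\Big(1+\sum b_je_j\Big),\qquad\tilde f_z=e^{\lambda_z},\qquad\tilde v_z=m_ze^{-\lambda_z}.
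\end{gather*}
The functions $b_j$ and $c_j$ are $O(|\boldsymbol\mu|)$ uniformly on the closed strip. Also $\tilde f_0=\one$ and $\tilde v_0=Q$.

On $x=0$, the vector $\lambda_z$ is imaginary, and $m_z$ is a probability vector when $\boldsymbol\mu$ is small. So $\|\tilde f_z\|_\infty=\|\tilde v_z\|_1=1$.

On $x=1$, we have $1-z/2=\bar z/2$, and hence
\[
b_j-c_j=\mu_j\frac{\sinh(\theta_j(1-z/2))}{\sinh\theta_j}=r_j\bar c_j .
\]
Let $q=\sum c_j(b_j-c_j)=\sum r_j|c_j|^2$. Expanding the exponentials in the basis $(e_j)$ gives
\begin{align*}
\tilde f_z&=\big(1-\tfrac q2+O(|\boldsymbol\mu|^3)\big)e_0+\sum\big(c_j+O(|\boldsymbol\mu|^2)\big)e_j,\\
\tilde v_z/P&=\big(1-\tfrac q2+O(|\boldsymbol\mu|^3)\big)e_0+\sum\big(r_j\bar c_j+O(|\boldsymbol\mu|^2)\big)e_j .
\end{align*}
The dual norm is $\|P\cdot(\alpha_0+\sum\alpha_je_j)\|_*^2=|\alpha_0|^2+\sum|\alpha_j|^2/r_j$. So $\|\tilde f_z\|_H^2$ and $\|\tilde v_z\|_*^2$ both equal $1-q+q+O(|\boldsymbol\mu|^3)$.

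For a large enough constant $C'$, multiplying $\tilde f_z$ and $\tilde v_z$ by $e^{-C'|\boldsymbol\mu|^3z}$ therefore gives paths that satisfy \eqref{eq:bdry}. Since $\dot m_0=0$, the two sides of \eqref{eq:var} give $|D-2\ip Q{\dot\lambda_0}|\le2C'|\boldsymbol\mu|^3$. Finally, $2\dot c_j(0)=\kappa(\rho_j)\mu_j$ and $\ip Q{e_j}=\mu_j$, so
\[
2\ip Q{\dot\lambda_0}=\sum\kappa(\rho_j)\mu_j^2-\tfrac12\sum\kappa(\rho_j)\mu_j^2=\tfrac12\sum\kappa(\rho_j)\mu_j^2 .
\]
This proves the theorem. \qed

\section{Extended Related Work}\label{app:related}

\subsection{Proxies and Latent Shift}
Matrix correction for mismeasured confounders is treated by Kuroki and Pearl~\citep{kp}. Work on latent subgroup shift~\citep{latent,proxy} gives conditions under which proxies identify the target predictor when the noise is unknown. We take the noise as known, as \citep{mandoline} allows, and ask for the exact cost as the number of proxies grows.

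\subsection{Linear Functionals and Population Recovery}
The use of a two-point lower bound against a linear estimator follows \citep{dl,pw}. The benefit of replacing an exact matrix inverse by a biased signed one is familiar from population recovery, as is the use of three-circles and three-lines arguments to analyze it~\citep{ms,psw,dos}. There the unknown is a distribution and the goal is to estimate an atom. Here the unknown is a bounded function and the goal is its mean under a second law. Approximating a product law at the output of a channel is also the subject of channel resolvability~\citep{hv}, where the input is a probability measure. Proposition~\ref{prop:positive} reflects that restriction.

\subsection{Complex Interpolation}
Dual extremal analytic functions are classical in interpolation theory~\citep{calderon,ccrsw}. Proving regularity by reflecting a product of primal and dual functions is an idea from Lempert's theory of extremal discs~\citep{lempert}. Derivatives of interpolation scales, and their relation to entropy, appear in \citep{rw,kalton}, and endpoint derivatives are used for entropy inequalities in \citep{sbt}. The integral \eqref{eq:perron} is a smoothed Perron formula. Ullah~\citep{ullah} obtains sharp tensor-power asymptotics for decomposition problems between weighted $\ell^p$ norms. Those norms are diagonal in a common basis, so the ordinary likelihood ratio governs them. With noisy slices, $\|\cdot\|_H$ is not diagonal in the coordinates of $\|\cdot\|_\infty$, which is why a new function $\psi$ is needed. To our knowledge, its role as a sample-size threshold and the formulas \eqref{eq:kappa} and \eqref{eq:D} have not appeared before.

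\end{document}
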